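# Minimality of the Restriction of a Markov Random Field and Loss of Locality in Multiresolution Image Models

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pérez and Heitz exhibited a graph on which the restriction of a Markov random field to a subset of its sites is Markovian. They proved this graph minimal under two hypotheses on the potentials obtained after integration. Here these hypotheses are replaced by conditions on the original model. Consider a field on a finite graph, with finitely many labels, arbitrary single-site potentials, and pair potentials that are positive multiples of one symmetric nonadditive kernel. The graph is shown to be minimal for every restriction at all but finitely many temperatures, and without exception when the energy takes algebraic (for instance rational) values. Minimality holds on all graphs and for all real parameters if and only if the kernel is a Monge matrix up to relabeling. In particular, it can fail for the ferromagnetic three-label Potts model in a site-dependent external field. For arbitrary clique potentials, on a finite state space or, under regularity assumptions, a continuous one, the minimal graph and the interactions of all orders of the restriction are determined for a generic external field. Consequences for subsampling, pyramids, and a renormalization group transformation are derived.**

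*Index Terms*—**Markov random fields, restriction, minimal neighborhood, faithfulness, Monge matrix, subsampling, multiresolution image modeling.**

## I. Introduction

Markov Random Fields (MRF's) are useful in image analysis because they can be simulated and optimized by local computations [2]. Multiresolution methods put this advantage at risk. Subsampling [3], [4] and renormalization group transformations [5] integrate out some of the variables, and the remaining ones may then interact at any distance.

Pérez and Heitz [1] reduced these situations to the restriction $X_A$ of an MRF $X$, defined on a graph $G$, to a site subset $A$. They proved that $X_A$ is Markovian on a graph $\tilde G_A$ in which two sites are neighbors when some chain joins them without otherwise meeting $A$. To conclude that locality is lost, one must know that $\tilde G_A$ is *minimal*. Their Theorem 3 gives this under two hypotheses on an irreducible decomposition of the integrated potentials. Hypothesis (H1) asks that the new terms remain irreducible when added to the old ones. Hypothesis (H2) asks that they cover every pair of sites bordering a same discarded component. Both bear on the outcome of the integration, and the nonlocality statements of [1] are conditional on them.

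Later work falls into three groups. The first describes the class of all fields on $G$. Castillo *et al.* [6] express the interaction hypergraph of a marginal in terms of the integrated potentials, whose vanishing remains to be tested. Yeung *et al.* [7] show that $\tilde G_A$ is the smallest graph that suits all MRF's on $G$ at once.

The second group concerns *faithfulness*, which amounts to minimality for every $A$. Almost all discrete models are faithful when all their parameters vary freely [8], [9]; see [10] for recent extensions. Image models repeat one potential over all edges and form a null set in that parameter space. Moreover, tying parameters can destroy generic faithfulness, as Boege *et al.* [11] show for directed Gaussian models.

The third group treats specified fields. Besides results for binary or Gaussian trees [12], it relies on positive dependence. Fallat *et al.* [13] prove faithfulness under multivariate total positivity. Quantitative results are known for ferromagnetic Ising models, and for ferromagnetic Potts models whose external field favors a single label [14], [15].

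This paper establishes the following results, none of which assumes (H1) or (H2).

1. Pair models built on one symmetric nonadditive kernel, with positive edge weights and finitely many labels, are faithful at all but finitely many temperatures. They are *always* faithful when their energy takes algebraic values (Theorem 1). The graph and the data term are arbitrary, and no positive dependence is needed.
2. For these models, the kernels that admit no exceptional real parameters on any graph are exactly the totally positive ones, up to relabeling (Theorem 2). The sufficient condition of [13] is thus necessary in this sense.
3. For arbitrary clique potentials, a criterion involving no integration decides whether an interaction is absent from $X_A$ for every external field or present for a generic one (Theorem 3). For pair models, every interaction allowed by [1] is generically present. For the models of item 1, a generic *uniform* field suffices (Theorem 4).

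Section II fixes the notation and the standing assumptions. Section III contains the four theorems. Section IV applies them to the multiresolution schemes considered in [1], and Section V lists open questions.

## II. Markov Random Fields on Finite Graphs

### A. Graph Terminology

Let $G=[S,\mathcal G]$ be a simple finite nondirected graph. For $C\subset S$, $\mathcal G_C$ denotes the set of sites outside $C$ that have a neighbor in $C$. Given a nonempty $A\subset S$, write $\overline A=S-A$, and let $\overline A_i$, $i\in I$, be the connected components of $\overline A$. The case $A=S$ is allowed.

An *$A$-chain* is a chain that joins two distinct sites of $A$ and has all its other sites in $\overline A$. An edge inside $A$ is an $A$-chain of length one. Two sites of $A$ are neighbors in $\tilde G_A$ when an $A$-chain joins them.

### B. Markov Random Fields

The following assumptions hold throughout. The state space $\Lambda$ is a Borel subset of $\mathbb R^q$. It carries a probability measure $\kappa$ that has finite moments of all orders and gives positive mass to each nonempty relatively open set. Potentials are continuous, bounded below, and of at most polynomial growth. The *finite case* is that of a finite $\Lambda$ with uniform $\kappa$, where all real-valued potentials are admissible.

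An energy on $G$ is a sum $U=\sum_cV_c$ of potentials attached to cliques. It defines the field $X$ with law proportional to $e^{-U}\kappa^S$. The restriction $X_A$ has energy

$$U_A(z)=-\ln Z_A(z),\qquad Z_A(z)=\int e^{-U(z,y)}\,\kappa^{\overline A}(dy).$$

A function of two labels is *additive* if it has the form $f(a)+g(b)$.

*Definition 1:* A *pair model* on $G$ has energy

$$U(x)=\sum_{\{u,v\}\text{ edge}}V_{uv}(x_u,x_v)+\sum_{u\in S}h_u(x_u), \tag{1}$$

where no $V_{uv}$ is additive. It is a *single-kernel model* if $V_{uv}=J_{uv}\phi$, with $J_{uv}>0$ and $\phi$ symmetric.

Single-kernel models include Ising and Potts models of either sign, and total variation and truncated quadratic priors. The weights $J_{uv}$ allow anisotropy and contrast sensitivity. The terms $h_u$ allow posterior distributions given sitewise observations.

## III. Restriction of an MRF to a Subset of Sites

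### A. Minimal Graph and Active Sets

For $x,x'\in\Lambda^A$ and $D\subset A$, let $x^D$ equal $x'$ on $D$ and $x$ elsewhere. For $B\subset A$ and a function $F$ on $\Lambda^A$ with values in an abelian group, put

$$\Delta_BF(x,x')=\sum_{D\subset B}(-1)^{|B-D|}F(x^D).$$

*Definition 2:* The set $B$ is *active* for $F$ if $\Delta_BF\not\equiv0$. The *minimal graph* of $F$ has the active pairs as its edges.

Fix a reference label $o$, and use the same letter for constant configurations.

*Proposition 1:* Subsets of active sets are active, and $F$ is a sum of functions attached to its active sets. Conversely, in any decomposition $F=\sum_cF_c(x_c)$, each active set is contained in some $c$.

*Proof:* A value of $\Delta_{B\cup\{s\}}F$, $s\notin B$, is a difference of two values of $\Delta_BF$. Möbius inversion gives $F(x)=\sum_B\Delta_BF(o,x)$, where the term $B$ depends only on $x_B$. Finally, $\Delta_BF_c\equiv0$ unless $B\subset c$. ■

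The active sets of $U_A$ thus specify which potentials any Gibbs representation of $X_A$ needs. The conditional density of $X_s$ given the rest of $X_A$ is independent of $x_t$ exactly when $\Delta_{\{s,t\}}U_A\equiv0$. Hence the minimal graph of $U_A$ is the minimal graph of $X_A$ in the sense of [1].

Integrating separately over each $\overline A_i$ gives, as in [1, Theorem 2],

$$U_A(z)=\sum_{c\subset A}V_c(z_c)+\sum_{i\in I}V_i\big(z_{\mathcal G_{\overline A_i}}\big) \tag{2}$$

for suitable functions $V_i$. The minimal graph of $X_A$ is therefore a subgraph of $\tilde G_A$.

*Definition 3:* The field $X$ is *faithful* to $G$ if $\tilde G_A$ is the minimal graph of $X_A$ for every nonempty $A\subset S$.

This agrees with the usual definition, which requires that $X_P$ and $X_Q$ be independent given $X_R$ only when $R$ separates $P$ from $Q$. Indeed, if $R$ does not separate them, some $A$-chain with $A=P\cup Q\cup R$ joins $s\in P$ to $t\in Q$, and independence would make $\{s,t\}$ inactive for $U_A$. For the converse, take $P=\{s\}$, $Q=\{t\}$, and $R=A-\{s,t\}$.

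### B. Minimality for Single-Kernel Models

*Theorem 1:* Let $U$ be a single-kernel energy on $G$.

1. The values $\beta>0$ for which the field with energy $\beta U$ is not faithful to $G$ are finite in number in every bounded interval. In the finite case they are finite in number altogether.
2. In the finite case, if all values of $U$ are algebraic numbers, the field with energy $U$ is faithful to $G$.

The proof uses the classical high-temperature expansion, in which shortest chains dominate. A related argument for Gaussian fields appears in [16]. Center the kernel by setting

$$\psi(a,b)=\phi(a,b)-m(a)-m(b)+\int m\,d\kappa,\qquad m(a)=\int\phi(a,b)\,\kappa(db).$$

Then $\psi$ integrates to zero in each variable. Define $\psi_1=\psi$ and $\psi_{l+1}(a,b)=\int\psi_l(a,y)\psi(y,b)\,\kappa(dy)$.

*Lemma 1:* Let $s,t$ be neighbors in $\tilde G_A$, and let $l$ be the least length of an $A$-chain joining them. Let $N>0$ be the sum of $\prod_{e\in\gamma}J_e$ over the $A$-chains $\gamma$ of length $l$ from $s$ to $t$. For fixed $x,x'$, as $\beta\downarrow0$,

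$$\Delta_{\{s,t\}}(\beta U)_A(x,x')=(-1)^{l-1}N\beta^l\big[\psi_l(x_s,x_t)+\psi_l(x'_s,x'_t)-\psi_l(x_s,x'_t)-\psi_l(x'_s,x_t)\big]+O(\beta^{l+1}). \tag{3}$$

In the finite case, (3) still holds if potentials of size $O(\beta^2)$, attached to cliques of $G$, are added to $\beta U$.

*Proof:* Write $U=\sum_cV_c$, where $V_{\{u,v\}}=J_{uv}\psi$ and the other terms involve one site. Fix $z\in\Lambda^A$, and regard the $V_c$ as random variables under $\kappa^{\overline A}$. Since $U$ is bounded below and has all its moments, $(\beta U)_A(z)$ is infinitely differentiable in $\beta\in[0,\infty)$. Its Taylor coefficient of order $n\ge1$ at zero is

$$\frac{(-1)^{n-1}}{n!}\sum_{c_1,\dots,c_n}\operatorname{cum}(V_{c_1},\dots,V_{c_n}), \tag{4}$$

where cum denotes the joint cumulant.

Link two indices $i,j$ when $c_i\cap c_j\cap\overline A\neq\emptyset$. If the resulting graph on $\{1,\dots,n\}$ is disconnected, the variables split into two independent families and the cumulant vanishes. Also, $\Delta_{\{s,t\}}$ annihilates the term unless both $s$ and $t$ belong to $\bigcup_i c_i$.

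For a surviving term there is thus a path of distinct indices $i_1,\dots,i_k$ with $s\in c_{i_1}$ and $t\in c_{i_k}$. Put $u_0=s$ and $u_k=t$, and choose $u_j\in c_{i_j}\cap c_{i_{j+1}}\cap\overline A$ for $0<j<k$. Consecutive sites $u_{j-1},u_j$ lie in one clique, so they are equal or adjacent. Hence $l\le k\le n$, and all orders below $l$ vanish.

If $n=l$, then $u_0,\dots,u_l$ is a shortest $A$-chain, and the $c_i$ are its edges in one of $l!$ orders. Any nonempty proper subset of these edges meets some interior site exactly once. The product of the corresponding potentials has mean zero, by integration over that site. The cumulant therefore reduces to the mean of the full product, which is $\psi_l(z_s,z_t)\prod_eJ_e$. This proves (3).

For the last assertion, expand in cumulants of the total energy up to order $l$. The remainder is $O(\beta^{l+1})$. The argument excluding $n<l$ holds for arbitrary clique potentials, and a term with $n=l$ that contains an added potential is $O(\beta^{l+1})$. ■

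*Proof of Theorem 1:* The kernel $\psi$ is continuous and not identically zero, since $\phi$ is not additive. It defines a nonzero self-adjoint Hilbert–Schmidt operator on $L^2(\kappa)$. No power of such an operator vanishes, so $\psi_l\not\equiv0$. As $\psi_l$ integrates to zero in each variable, it is not additive.

For each $A$ and each edge $\{s,t\}$ of $\tilde G_A$, we can therefore choose $x,x'$ so that the bracket in (3) is nonzero. The left side of (3) is then analytic on $(0,\infty)$ and nonzero for all small $\beta>0$. It has finitely many zeros in each bounded interval, and there are finitely many triples $(A,s,t)$.

In the finite case, these zeros are those of

$$Z_A(x)Z_A(x^{\{s,t\}})-Z_A(x^{\{s\}})Z_A(x^{\{t\}})=\sum_jn_je^{-\beta\alpha_j}, \tag{5}$$

where $Z_A$ is computed with $\beta U$. The $\alpha_j$ are distinct, each is a sum of two values of $U$, and the $n_j$ are rational. By (3), some $n_j$ is nonzero. One term of (5) dominates for large $\beta$, which completes 1).

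The Lindemann–Weierstrass theorem [17, Theorem 1.4] states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. Under the hypothesis of 2), it shows that (5) is nonzero at $\beta=1$. ■

Part 2) applies whenever $\phi$, $J$, and $h$ are given by rational numbers. The common sign of the weights cannot be dropped. On a four-cycle with $\Lambda=\{\pm1\}$, $\phi(a,b)=-ab$, $h=0$, and weights $1,1,1,-1$, two opposite sites have a law proportional to $\cosh\beta(x_s+x_t)\,\cosh\beta(x_s-x_t)$. This is constant, so they are independent for every $\beta$.

### C. Kernels Without Exceptional Parameters

Consider the finite case. For ordered pairs $p=(a,b)$ and $p'=(a',b')$ of labels, put

$$\delta(p,p')=\phi(a,b')+\phi(b,a')-\phi(a,a')-\phi(b,b').$$

The kernel $\phi$ is *permuted Monge* if $\Lambda$ has a total order such that $\delta(p,p')\ge0$ whenever $a<b$ and $a'<b'$. Equivalently, $e^{-\phi}$ is totally positive of order two for that order.

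*Theorem 2:* In the finite case, let $\phi$ be symmetric and not additive.

1. If $\phi$ is permuted Monge, every single-kernel model with kernel $\phi$ is faithful to its graph.
2. Otherwise, there are a connected graph, single-site potentials $h_u$, and two sites $s,t$ such that $X_s$ and $X_t$ are independent in the model with $J\equiv1$. Thus $\tilde G_{\{s,t\}}$ is not minimal.

Part 1) follows from [13], and the new statement is part 2). Its first step adapts the graph of label pairs that Kolmogorov and Živný [18] used to classify energy minimization problems.

*Proof:* In case 1), the density $f$ is strictly positive and satisfies $f(x)f(x')\le f(x\wedge x')f(x\vee x')$. Every such density is faithful to its minimal graph [13, Section 6], which here is $G$.

For 2), we first simplify $\phi$. Subtracting a symmetric additive function, which can be absorbed in $h$, we may assume $\phi(o,\cdot)=0$. We then merge labels whose rows in $\phi$ are identical. The merged kernel is not permuted Monge, since a suitable order on the classes would refine to one on $\Lambda$. An example for the merged kernel gives one for $\phi$, by sharing each weight $e^{-h_u}$ equally within a class. We may thus assume that the rows are distinct. Since they all vanish at $o$, no two differ by a constant.

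*Step 1: Signed walks.* Let $\Gamma$ have as vertices the ordered pairs of distinct labels. Join $p$ and $p'$ when $\delta(p,p')\ne0$, loops included. The sign of a walk is the product of the signs of $\delta$ along it. We claim that any two vertices, equal or not, are joined by walks of both signs and of length at least two.

The function $\delta$ is symmetric, and every vertex has a neighbor. Moreover,

$$\delta((b,a),\cdot)=-\delta((a,b),\cdot),\qquad \delta((a,b),\cdot)+\delta((b,c),\cdot)+\delta((c,a),\cdot)=0. \tag{6}$$

By the first identity, a pair and its reverse lie in the same component. By the second, for distinct $a,b,c$, each of $(a,b),(b,c),(c,a)$ shares a neighbor with one of the other two. All three are therefore in one component. It follows that $\Gamma$ is connected.

Suppose that all closed walks were positive. The signs of walks from a base vertex would then define $\epsilon(p)\in\{\pm1\}$ with $\epsilon(p)\epsilon(p')\delta(p,p')\ge0$ for all $p,p'$. By (6), $\epsilon(b,a)=-\epsilon(a,b)$. Write $a\prec b$ when $\epsilon(a,b)=1$. If $a\prec b\prec c\prec a$, the three terms of the second identity in (6) have a common sign at each vertex, so they all vanish. This is impossible, since $(a,b)$ has a neighbor. Thus $\prec$ is a total order and $\phi$ is permuted Monge, a contradiction.

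Hence a negative closed walk exists. A detour through it changes the sign of any walk. Crossing an edge back and forth lengthens a walk and keeps its sign. This proves the claim.

*Step 2: Networks.* A *network* is a connected graph with two nonadjacent terminals $s,t$, together with a nonzero weight function $w_u:\Lambda\to[0,\infty)$ at each other site. Its matrix is

$$K(a,b)=\sum_{x:\,x_s=a,\ x_t=b}\ \prod_{u\ne s,t}w_u(x_u)\prod_{\{u,v\}\text{ edge}}e^{-\phi(x_u,x_v)}>0.$$

Let $E$ be the space of real functions on $\Lambda^2$ modulo additive ones. Let $\Sigma\subset E$ be the set of classes of $\ln K$ for networks with strictly positive weights. We must show that $0\in\Sigma$, since $K$ then has rank one and we can take $h_u=-\ln w_u$, $h_s=h_t=0$.

Gluing networks in parallel at their terminals multiplies their matrices entrywise, so $\Sigma$ is closed under addition. Networks with some zero weights give points of the closure of $\Sigma$. We claim that

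$$\text{a linear form }\omega\text{ on }E\text{ that is nonnegative on }\Sigma\text{ is zero.} \tag{7}$$

A walk $p_0,\dots,p_k$ in $\Gamma$ with $k\ge2$ defines a network: take a chain of length $k$, with the weight of its $j$th interior site positive exactly on the two labels of $p_j$. The submatrix of $K$ with rows $p_0$ and columns $p_k$ is a product of $2\times2$ matrices. Its determinant has the sign of the walk.

Fix distinct labels $a,b$. For each $c\ne c'$, a walk from $(c,c')$ to $(a,b)$ gives a network whose ratio $K(\cdot,b)/K(\cdot,a)$ takes different values at $c$ and $c'$. Glue these networks in parallel, with positive integer multiplicities chosen outside finitely many hyperplanes. This gives a network whose matrix $L$ has an *injective* ratio $r(c)=L(c,b)/L(c,a)$.

A closed walk at $(a,b)$ gives a network whose matrix $M$ satisfies

$$\frac{M(a,a)M(b,b)}{M(a,b)M(b,a)}=1+\varepsilon,$$

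where $\varepsilon\neq0$ has either prescribed sign. Letting one of the two weights at an interior site tend to zero makes $\varepsilon$ tend to zero with that sign.

Connect $L$, $M$, and a reversed copy of $L$ in series. Given $\lambda,\mu>0$, choose weights $w,w'$ supported on $\{a,b\}$ at the two junctions so that

$$\big[w(i)M(i,j)w'(j)\big]_{i,j\in\{a,b\}}=\begin{pmatrix}1&\mu\\ \lambda&\lambda\mu(1+\varepsilon)\end{pmatrix}.$$

With $f_\lambda=\lambda r/(1+\lambda r)$, the matrix of the resulting network is

$$K(c,c')=L(c,a)L(c',a)\,(1+\lambda r(c))\,(1+\mu r(c'))\,\big(1+\varepsilon f_\lambda(c)f_\mu(c')\big).$$

Hence $\omega(\ln(1+\varepsilon f_\lambda\otimes f_\mu))\ge0$ for arbitrarily small $\varepsilon$ of both signs. It follows that $\omega(f_\lambda\otimes f_\mu)=0$.

The functions $f_\lambda$ span $\mathbb R^\Lambda$. Indeed, the rational functions $\lambda\mapsto f_\lambda(c)$ have distinct poles $-1/r(c)$, so they are linearly independent. This proves (7).

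*Step 3: Exact cancellation.* We first show that $\Sigma$ has an interior point. Consider the partial derivatives of the class of $\ln K$ with respect to the weights, for all networks and all positive weights. Suppose a linear form $\omega$ annihilates them all. Then, on each underlying graph, $\omega(\ln K)$ does not depend on the weights. Concentrating every weight on one label makes $\ln K$ additive, since the terminals are not adjacent. So $\omega$ vanishes on $\Sigma$, and $\omega=0$ by (7).

These derivatives therefore span $E$. Choose a basis among them, and glue the corresponding networks in parallel. The map from the weights of this network to $E$ has a surjective differential at a positive point. Hence $\Sigma$ contains an open ball, with center $v$ say.

By (7), the convex cone generated by $\Sigma$ lies in no half-space, so it equals $E$. Write $-v=\sum_i\gamma_iv_i$ with finitely many $v_i\in\Sigma$ and $\gamma_i\ge0$. For a large integer $n$, the point $v'=-n^{-1}\sum_i\lfloor n\gamma_i\rfloor v_i$ lies in the ball. Then

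$$0=nv'+\sum_i\lfloor n\gamma_i\rfloor v_i\in\Sigma.\qquad■$$

For the ferromagnetic Potts kernel $\phi(a,b)=\beta\mathbf 1_{a\ne b}$, any labels $a<b<c$ give $\delta((a,b),(b,c))=-\beta$. With three or more labels, minimality therefore fails at each temperature for some graph and some data term. By Theorem 1, the energy of every such example takes a transcendental value.

### D. Arbitrary Potentials and Interactions of All Orders

We return to general state spaces. An *external field* is a family $g=(g_u)_{u\in S}$ of bounded continuous functions on $\Lambda$. It is *uniform* if all the $g_u$ are equal. Put $U^g=U+\sum_ug_u(x_u)$, and denote its restricted energy by $U_A^g$.

*Definition 4:* A property holds for a *generic* external field if it holds on an open dense set for the supremum norm, whose complement has Lebesgue measure zero in the finite case. The same definition is used within the space of uniform fields.

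Finitely many generic properties hold simultaneously for a generic field.

*Lemma 2:* Let $B\subset A$ with $|B|\ge2$. Suppose that $B$ is active for

$$z\mapsto\ln\int e^{-U(z,y)}\prod_{u\in\overline A}\mu_u(dy_u), \tag{8}$$

where the $\mu_u$ are nonzero positive measures with finite support. Then $B$ is active for $U_A^g$ for a generic $g$. If the $\mu_u$ are all equal, this also holds for a generic uniform $g$.

*Proof:* Choose $x,x'$ at which $\Delta_B$ of (8) is nonzero, and put $F(g)=\Delta_BU_A^g(x,x')$. The components of $g$ on $A$ do not affect $F$. Normalize each $\mu_u$ to a probability measure. It is then a weak limit of probability measures $e^{-g_u}\kappa$ with $g_u$ bounded and continuous: replace its atoms by narrow tent-shaped densities and mix in a small multiple of $\kappa$. Since $e^{-U}$ is bounded and continuous, $F(g^*)\ne0$ for some $g^*$. If the $\mu_u$ are equal, $g^*$ can be taken uniform.

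The function $F$ is continuous, and analytic on each line through $g^*$. So $\{F\ne0\}$ is open and dense. In the finite case, $F$ is a nonzero analytic function on a Euclidean space, and its zero set is null. ■

Let $U$ be any energy, and fix $A$. For $z\in\Lambda^A$, let $C$ range over the connected components of the minimal graph of $y\mapsto U(z,y)$ on $\overline A$. By Proposition 1,

$$U(z,y)=U(z,o)+\sum_CW_{z,C}(y_C),\qquad W_{z,C}(y_C)=U(z,y_C,o)-U(z,o). \tag{9}$$

Call each pair $[C,W_{z,C}]$ a *block*. Two blocks are equal when they have the same site set and the same function. Let $\mathbb F$ be the free abelian group generated by all the blocks, and define

$$\Theta(z)=\Big(U(z,o),\ \sum_C[C,W_{z,C}]\Big)\in\mathbb R\oplus\mathbb F .$$

This function is read off from $U$ without integration.

*Theorem 3:* Let $U$ be any energy, and let $B\subset A$ with $|B|\ge2$.

1. If $B$ is inactive for $\Theta$, it is inactive for $U^g_A$ for every $g$. If $B$ is active for $\Theta$, it is active for $U^g_A$ for a generic $g$.
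2. A pair $\{s,t\}\subset A$ is active for $\Theta$ if and only if, for some $\xi\in\Lambda^{A-\{s,t\}}$, a chain joins $s$ and $t$ in the minimal graph of $U(\xi,\cdot)$.

In particular, $\tilde G_A$ is minimal for a generic external field if each of its edges satisfies the condition in 2). Otherwise it is minimal for no external field.

The proof relies on the factorization of multilinear polynomials into factors with disjoint variables. For Boolean variables, the corresponding criterion for a pair is known in algebraic complexity [19].

*Proof:* 1) Consider the homomorphism $\mathbb R\oplus\mathbb F\to\mathbb R$ that is the identity on $\mathbb R$ and sends $[C,W]$ to $-\ln\int\exp(-W-\sum_{u\in C}g_u)\,d\kappa^C$. By (9), it maps $\Theta(z)$ to $U_A^g(z)-\sum_{s\in A}g_s(z_s)$. This gives the first assertion.

Now suppose that $\Delta_B\Theta(x,x')=(\theta,\sum_jn_j[C_j,W_j])\ne0$, with distinct blocks. Each $W_j$ has a connected minimal graph. Choose a finite $\Lambda_0\subset\Lambda$ containing $o$, large enough that restriction to $\Lambda_0$ keeps these graphs connected and these blocks distinct. Introduce variables $w_u(a)$, for $u\in\overline A$ and $a\in\Lambda_0$, and the polynomials

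$$P_j(w)=\sum_{y\in\Lambda_0^{C_j}}e^{-W_j(y)}\prod_{u\in C_j}w_u(y_u).$$

Each $P_j$ is homogeneous of degree one in each group $w_u$, $u\in C_j$, and its factors are also homogeneous in each group. A nontrivial factorization would thus split $C_j$ into two nonempty parts and write $W_j$ as a sum of functions of these parts. This contradicts connectedness, so $P_j$ is irreducible. The coefficient of $\prod_{u\in C_j}w_u(o)$ in $P_j$ is one, so distinct $P_j$ are not proportional.

Let $\mu_u$ give mass $w_u(a)$ to each $a\in\Lambda_0$. Applying $\Delta_B$ to (8) at $(x,x')$ and exponentiating gives $e^{-\theta}\prod_jP_j(w)^{n_j}$. By unique factorization, this rational function is not identically one. It therefore differs from one at some positive $w$, and Lemma 2 applies.

2) Suppose that no such $\xi$ exists. Then each $U(\xi,\cdot)$ is a sum of two functions of disjoint sets of sites, one set containing $s$ and the other $t$. The pair is inactive for every $U^g_A$, and hence for $\Theta$ by 1).

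Conversely, suppose that the pair is inactive for $\Theta$, and fix $\xi$. For $u\in\overline A$, let $Q_u(a,b)$ be the block containing $u$ when $z_s=a$ and $z_t=b$. In the identity $\Delta_{\{s,t\}}\Theta=0$, keep only the blocks containing $u$. This gives, in $\mathbb F$,

$$Q_u(a,b)+Q_u(a',b')=Q_u(a,b')+Q_u(a',b).$$

If $Q_u(a,b)\ne Q_u(a,b')$, it follows that $Q_u(a',b)=Q_u(a,b)$ for all $a'$. So if one row $Q_u(a,\cdot)$ is not constant, all rows are equal to it.

Let $H$ be the set of sites $u$ for which all rows are constant. For $u\in H$, $Q_u$ depends only on $a$. For $u\notin H$, it depends only on $b$ and has no constant row. If $u\in H$ and $v$ is a site of $Q_u(a,b)$, then $Q_v(a,\cdot)=Q_u(a,\cdot)$ is constant, so $v\in H$. Each block thus lies in $H$ or in $\overline A-H$.

The real component of $\Theta$ is additive in $(a,b)$. By (9), $U(\xi,\cdot)$ is a function of $(z_s,y_H)$ plus a function of $(z_t,y_{\overline A-H})$. No chain joins $s$ and $t$ in its minimal graph. ■

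The condition in 2) can fail. Take $\Lambda=\{0,1\}$, $U=x_rx_sx_u+(1-x_r)x_tx_u$, and $A=\{r,s,t\}$. The sites $s$ and $t$ are neighbors in $\tilde G_A$, but each value of $x_r$ disconnects them. For pair models no such obstruction exists, at any order.

*Definition 5:* A pair model is *saturated* if, for every $A$, the active sets of $U_A$ with at least two sites are exactly the edges of $G$ inside $A$ and the subsets, of size at least two, of the sets $\mathcal G_{\overline A_i}$.

By (2), no other set of that size can be active. A saturated model is faithful.

*Theorem 4:* Let $U$ be the energy (1) of a pair model.

1. The model $U^g$ is saturated for a generic external field $g$.
2. Suppose that there are labels $a,b$ for which the numbers
$$\delta_{uv}=V_{uv}(a,b)+V_{uv}(b,a)-V_{uv}(a,a)-V_{uv}(b,b)$$
are nonzero and have the same sign $\sigma$ on all edges. Then $U^g$ is saturated for a generic uniform $g$. This applies to every single-kernel model.

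*Proof:* 1) Freezing some variables of a pair model removes no edge between the other sites. By Theorem 3, the edges inside $A$ are therefore generically active. For the same reason, the site sets of the blocks are the $\overline A_i$.

Let $C=\overline A_i$ and $B\subset\mathcal G_C$. Since the potentials involve at most two sites,

$$W_{x^D,C}=W_{x,C}+\sum_{s\in D}\eta_s\qquad(D\subset B),$$

where the function $\eta_s$ on $\Lambda^C$ is determined by $x_s$ and $x'_s$. Each $s\in B$ has a neighbor $u\in C$, and $V_{su}$ is not additive. We can thus choose $x_s,x'_s$ with $\eta_s\ne0$. Take a linear form that is nonzero on each $\eta_s$. Its value on $\sum_{s\in D}\eta_s$ is maximal for exactly one $D$. The corresponding block appears exactly once in $\Delta_B\Theta(x,x')$. Hence $B$ is active for $\Theta$, and Theorem 3 applies.

2) We apply Lemma 2 with every $\mu_u$ giving mass $1$ to $a$ and mass $\lambda$ to $b$. Take $x\equiv a$ and $x'\equiv b$. On $\{a,b\}^S$, with $n_u$ the indicator of the label $b$ at $u$,

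$$-U=\text{const}+\sum_u\theta_un_u+\sum_{\{u,v\}}\delta_{uv}n_un_v,$$

where $\delta_{uv}=0$ off the edges. The value of (8) at $x^D$ is $-U(x^D,a)+\ln\Xi(\zeta^D)$, with

$$\Xi(\zeta)=\sum_{H\subset\overline A}\ \prod_{u\in H}\zeta_u\prod_{\{u,v\}\subset H}e^{\delta_{uv}},\qquad \zeta^D_u=\lambda\exp\Big(\theta_u+\sum_{s\in D}\delta_{su}\Big).$$

If $B=\{s,t\}$ is an edge, $\Delta_B$ of (8) tends to $\delta_{st}\ne0$ as $\lambda\to0$.

Otherwise, let $B\subset\mathcal G_{\overline A_i}$ with $|B|\ge2$. Then $\Delta_B$ annihilates the term $U(\cdot,a)$. Write $\ln\Xi=\sum_\nu c_\nu\zeta^\nu$ near zero, with multi-indices $\nu\ne0$. For small $\lambda$, $\Delta_B$ of (8) equals

$$\sum_\nu c_\nu\,\lambda^{|\nu|}\,e^{\sum_u\nu_u\theta_u}\prod_{s\in B}\Big(e^{\sum_u\nu_u\delta_{su}}-1\Big). \tag{10}$$

If the support of $\nu$ is disconnected, $\Xi$ factorizes once the variables outside that support are set to zero, so $c_\nu=0$. The last product in (10) vanishes unless each $s\in B$ has a neighbor in the support. When it does not vanish, its sign is $\sigma^{|B|}$.

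Let $k$ be the least size of a connected $H\subset\overline A$ with $B\subset\mathcal G_H$. Then (10) has no term of order below $k$. Its terms of order $k$ come from the indicators $\nu=\mathbf 1_H$ of these smallest sets.

Put $f_{uv}=e^{\delta_{uv}}-1$. Expand the products of the factors $1+f_{uv}$ in $\Xi$, and group the edges into connected components. Modulo the squares $\zeta_u^2$, this writes $\Xi$ as an exponential and gives Mayer's formula

$$c_{\mathbf 1_H}=\sum_F\prod_{e\in F}f_e,$$

where $F$ ranges over the edge sets of connected spanning subgraphs on $H$. Its sign follows from a tree identity of the type introduced by Penrose [20]; see also [21]. Order the edges. The sets $F$ whose minimum spanning tree is $T$ are exactly those with $T\subset F\subset T\cup T^+$. Here $T^+$ consists of the edges inside $H$, not in $T$, that come last on the cycle they form with $T$. Therefore

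$$c_{\mathbf 1_H}=\sum_T\ \prod_{e\in T}f_e\prod_{e\in T^+}(1+f_e).$$

Each $f_e$ has sign $\sigma$ and each $1+f_e$ is positive, so this sum has sign $\sigma^{k-1}$. All the terms of order $k$ in (10) thus have the same strict sign. Hence (10) is nonzero for small $\lambda>0$, and Lemma 2 applies.

Finally, a symmetric kernel with $2\phi(a,b)=\phi(a,a)+\phi(b,b)$ for all $a,b$ is additive. Every single-kernel model therefore has labels $a,b$ as required. ■

## IV. Consequences on Special Cases

We first give the counterpart of [1, Corollary 1] without (H1) and (H2).

*Corollary 1:* Suppose that $|A|\ge2$ and $A=\mathcal G_{\overline A_i}$ for some $i$. Consider a single-kernel model in the finite case. The minimal graph of $X_A$ is complete at all but finitely many temperatures, and whenever the energy takes algebraic values. After addition of a generic uniform external field, every Gibbs representation of $X_A$ contains a potential that depends on all the sites of $A$.

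*Proof:* The graph $\tilde G_A$ is complete. Apply Theorem 1, then Theorem 4 and Proposition 1 with $B=A$. ■

### A. Subsampling

Corollary 1 covers decimation by two in each direction on a rectangular lattice with the four- or eight-neighborhood system. Pérez and Heitz asked for an inventory of the schemes that preserve locality. For faithful fields and subsampling on a sublattice, the first two neighborhood systems admit only one.

*Proposition 2:* Let $d\ge2$, and let $L\neq\mathbb Z^d$ be a subgroup of finite index of $\mathbb Z^d$. For each $n$, take a faithful field on $S_n=\{-n,\dots,n\}^d$ and restrict it to $S_n\cap L$.

1. With the first-order neighborhood system, the degree of the minimal graph is bounded in $n$ if and only if $L$ is the quincunx lattice of points with even coordinate sum.
2. With the second-order system, the degree is unbounded for every $L$.

*Proof:* Suppose that a component $C$ of $\mathbb Z^d-L$ contains two sites that differ by a nonzero $\tau\in L$. Then $C+\tau=C$. Since $C$ has a neighbor in $L$, it has infinitely many. Any finite number of them are joined through $C$ inside a large box, so the degree is unbounded.

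Consider the first-order system, and let $\bar e_i$ be the class of the $i$th unit vector in $\mathbb Z^d/L$. If some $\bar e_i$ does not generate this group, a whole line parallel to $e_i$ avoids $L$, and $\tau$ exists. Otherwise, identify the group with $\mathbb Z/N\mathbb Z$ so that $\bar e_1=1$.

If $N\ge3$, choose $j\in\{1,\dots,N-1\}$ with $j+\bar e_2\ne0$. From $je_1$, take one step along $e_2$, then move along $\pm e_1$ through nonzero classes until class $j$ is reached. The displacement $\tau$ belongs to $L$ and has second coordinate one.

If $N=2$, all the $\bar e_i$ equal one and $L$ is the quincunx lattice. The discarded sites are then isolated, so the degree is bounded.

The second-order system contains the first. For the quincunx lattice, it also joins the discarded sites $e_1$ and $2e_1+e_2$, which gives $\tau=e_1+e_2$. ■

By Theorem 1, this applies to all single-kernel models with finitely many labels and rational potentials.

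### B. Trees and Pyramidal Graphs

Let $G$ be a rooted tree, possibly with extra edges within levels or between consecutive levels. Let $A$ be a level with at least two sites. The levels above $A$ form a connected component of $\overline A$, which contains the father of each site of $A$. Corollary 1 applies. For example, a Potts model on a quad-tree with rational weights and a rational data term induces a complete minimal graph on each level.

### C. The Renormalization Group Transformation

Let $\Lambda=\{\pm1\}$, and let $U$ be a single-kernel energy with $\phi(a,b)=\pm ab$ on a rectangular lattice with the eight-neighborhood system. Suppose the lattice is partitioned into $2\times2$ squares $\mathcal D(s)$, $s\in S'$, and put $m_s=\sum_{t\in\mathcal D(s)}x_t$. The transformation used by Gidas [5] defines a coarse field $Y$ by

$$\Pr\{Y=y\mid X=x\}=\prod_{s\in S'}\frac{\exp(\rho\,y_sm_s)}{2\cosh(\rho\,m_s)},\qquad\rho>0.$$

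*Proposition 3:* If $\rho$ and the values of $U$ are algebraic, the minimal graph of $Y$ is complete.

*Proof:* Replace $(U,\rho)$ by $(\beta U,\beta\rho)$. Up to a constant, the energy of $(X,Y)$ is

$$\beta\Big(U(x)-\rho\sum_sy_sm_s\Big)+\sum_s\ln\cosh(\beta\rho\,m_s).$$

The expression in parentheses is a single-kernel energy on the two-level graph, after changing $y$ to $-y$ if $\phi(a,b)=ab$. The other terms are $O(\beta^2)$ and are attached to the cliques $\mathcal D(s)$. Any two sites of $A=S'$ are joined by an $A$-chain. By the last assertion of Lemma 1, the left side of (5) is not identically zero in $\beta$ for a suitable choice of configurations.

Multiplication by $(\cosh2\beta\rho\,\cosh4\beta\rho)^{2|S'|}$ turns it into a sum $\sum_jn_je^{-\beta\alpha_j}$ with rational $n_j$ and distinct algebraic $\alpha_j$. By the Lindemann–Weierstrass theorem, it is nonzero at $\beta=1$. ■

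## V. Conclusion

For single-kernel models with finitely many labels and algebraic energies, the graph of Pérez and Heitz is the minimal graph of every restriction. For real parameters, exceptions exist on some graph exactly when the kernel is not permuted Monge. For arbitrary potentials, Theorem 3 determines which interactions survive under a generic external field.

Three questions remain open. The examples of Theorem 2 are built on series-parallel graphs, and we do not know which kernels admit exceptions under the standard decimation of a square lattice. Saturation has been proved for a generic external field, and we do not know which models are saturated at a generic temperature alone. Finally, the results show that the induced interactions are nonzero, but give no lower bound uniform in the size of the graph. Such bounds would be needed to assess local approximations of a restricted field.
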